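\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage[colorlinks,linkcolor=black,citecolor=blue]{hyperref}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{exmp}{Example}

\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Sem}{\mathcal{S}}
\newcommand{\Ext}{\mathcal{E}}
\newcommand{\AD}{\mathcal{AD}}
\newcommand{\CO}{\mathcal{CO}}
\newcommand{\PR}{\mathcal{PR}}
\newcommand{\Args}{\mathit{Args}}
\newcommand{\Sub}{\mathit{Sub}}
\newcommand{\dec}{\mathit{dec}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{On the Number of SCC-recursive Decompositions\\ in G\"odel Fuzzy Argumentation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
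The \emph{SCC-recursive schema} of Wang and Shen computes the extensions of a G\"odel fuzzy argumentation framework one strongly connected component (SCC) at a time. It deletes the attacks that earlier choices have made harmless, so different choices can decompose the same framework in different ways. We determine how many ways there can be, where a decomposition records the attack graphs of the sub-frameworks and ignores all numerical values. A classical framework with $n$ arguments has at most $2^n$ decompositions. For fuzzy frameworks, with self-attacks allowed, the maximum is $n^{(2+o(1))n}$ under admissible and complete semantics and $n^{(1+o(1))n}$ under preferred semantics. The lower bounds hold on frameworks whose extensions form a single convex polytope. We also show that deleting more attacks cannot remove the superexponential growth. Under every additional deletion rule that preserves the extensions of each sub-framework, the schema still ends in $2^{\Theta(n\log n)}$ different partitions of the arguments in the worst case. The bounds are unconditional. They concern the branching of the schema over all extensions, not the cost of finding one.
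\end{abstract}

\section{Introduction}

An \emph{argumentation framework} (AF) in the sense of Dung \cite{dung} is a directed graph of arguments and attacks, and a semantics selects the sets of arguments that can be accepted together. Many semantics are \emph{SCC-recursive} \cite{bgg}. Their extensions can be built by choosing an extension in an initial strongly connected component (SCC), simplifying the later components accordingly, and decomposing these again.

\emph{G\"odel fuzzy argumentation frameworks} (FAF) \cite{wu} attach values in $[0,1]$ to arguments and attacks, and their extensions are fuzzy sets. Wang and Shen \cite{ws} proved that the admissible, complete, preferred and grounded semantics of FAF are SCC-recursive, and proposed the resulting schema as an algorithm. Their schema has one feature with no classical counterpart. An earlier choice lowers the degrees of later arguments, and an attack is deleted once the degrees at its ends are too low for it to matter. They remark in an example that different choices can lead to different decompositions.

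How often this happens matters for the algorithm. The schema proceeds separately for each extension of an initial SCC, and even two mutually attacking arguments have a continuum of preferred extensions. The natural way to make the branching finite is to handle together all choices that produce the same attack graphs. The number of branches is then the number of decompositions. For a classical AF with $n$ arguments it is at most $2^n$, since there are no more extensions than that. To our knowledge, it has not been studied for FAF.

We obtain two results. First, we determine the maximum number of decompositions up to a factor $n^{o(n)}$ (Theorem~\ref{thm:main}). It is
\[
n^{(2+o(1))n}\ \text{ for admissible and complete semantics},\qquad
n^{(1+o(1))n}\ \text{ for preferred semantics}.
\]
The construction for admissible and complete semantics uses self-attacks. In each construction the extensions form one polytope given by $O(n)$ linear constraints, so the case distinction is created by the schema and is not needed to describe the answer.

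Second, we ask whether a more thorough deletion of attacks would help. We let the schema delete, at every call, any further attacks whose removal leaves the extensions of the current framework unchanged. For each of the three semantics and every such rule, some framework with all degrees and weights equal to $1$ is still split into $2^{\Omega(n\log n)}$ different final partitions (Theorem~\ref{thm:prune}).

Section~\ref{sec:prelim} recalls FAF and the schema. Section~\ref{sec:dec} defines decompositions. Section~\ref{sec:count} proves the first result and Section~\ref{sec:prune} the second. Section~\ref{sec:ex} works through small instances, and Section~\ref{sec:disc} discusses related work and open questions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Fuzzy Argumentation Frameworks}

A \emph{fuzzy set} over a finite set $\Args$ is a map $E:\Args\to[0,1]$, which we also regard as a point of $[0,1]^{\Args}$. We write $E\subseteq E'$ if $E(A)\le E'(A)$ for all $A$, and $E|_S$ for the restriction of $E$ to $S\subseteq\Args$.

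\begin{defn}[\cite{wu}]
An FAF over $\Args$ is a pair $\F=\langle\A,\R\rangle$ with $\A:\Args\to[0,1]$ and $\R:\Args\times\Args\to[0,1]$. We call $\A(A)$ the \emph{degree} of $A$. If $\R(B,A)>0$, then $B\to A$ is an \emph{attack} of \emph{weight} $\R(B,A)$. The arguments and attacks form the \emph{attack graph} of $\F$, and the SCCs of $\F$ are those of this graph.
\end{defn}

The \emph{strength} of $B\to A$ in a fuzzy set $E$ is $\min\{E(B),\R(B,A)\}$. The attack is \emph{tolerable} in $E$ if its strength is at most $1-E(A)$. The degree to which $E$ weakens $A$ is
\[
N(E)(A)=\min\Big\{\A(A),\ 1-\max_{B\in\Args}\min\{E(B),\R(B,A)\}\Big\}.
\]
The map $N$ is continuous and reverses inclusion. The characteristic function of \cite{wu,ws} is $N^2=N\circ N$, so their semantics take the following form.

\begin{defn}[\cite{wu}]
A fuzzy set $E$ is \emph{conflict-free} if $E\subseteq N(E)$. A conflict-free $E$ is \emph{admissible} if $E\subseteq N^2(E)$, and \emph{complete} if $E=N^2(E)$. It is \emph{preferred} if it is a maximal admissible set. We denote these semantics by $\AD,\CO,\PR$, and the set of extensions under $\Sem$ by $\Ext_\Sem(\F)$.
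\end{defn}

The next proposition is the theorem of Wu et al.\ that preferred and stable semantics coincide in FAF. We include a short proof.

\begin{prop}[\cite{wu}]\label{prop:fix}
$E$ is preferred iff $E=N(E)$. The preferred extensions are also the maximal complete extensions.
\end{prop}

\begin{proof}
A fixed point of $N$ is complete, and hence admissible. It is maximal, because $E=N(E)$ and $E\subseteq X\subseteq N(X)$ give $X\subseteq N(E)=E$.

Now let $E$ be admissible. If $E\subseteq X\subseteq N(E)$, then $E\subseteq N^2(E)\subseteq N(X)\subseteq N(E)$. By Brouwer's theorem, $N$ has a fixed point in this box. Thus every admissible set is contained in a fixed point, and both claims follow.
\end{proof}

\subsection{The SCC-recursive Schema}

\begin{defn}[\cite{ws}]\label{def:restr}
Let $S$ be an SCC of $\F=\langle\A,\R\rangle$ and let $E\subseteq\A$. The \emph{restricted component} $c=R_\F(S,E)$ is given, for $A\in S$, by
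\[
c(A)=\min\Big\{\A(A),\ 1-\max_{B\notin S}\min\{E(B),\R(B,A)\}\Big\},
\]
where an empty maximum is $0$. The \emph{restricted sub-framework} $\F{\downarrow}_c$ is the FAF over $S$ with degrees $c$ that keeps an attack $B\to A$, with its weight, iff
\begin{equation}\label{eq:live}
\min\{c(B),\R(B,A)\}+c(A)>1.
\end{equation}
\end{defn}

An attack that fails (\ref{eq:live}) is called \emph{always tolerable}. As in \cite{ws}, the input framework is assumed to have no such attack with respect to its own degrees.

If $\F$ has one SCC, the schema passes it to a \emph{base function}. Otherwise it goes through the SCCs $S$ in topological order and chooses $E|_S$ by a recursive call on $\F{\downarrow}_{R_\F(S,E)}$. Each call also receives a \emph{defended component}, which bounds the choice of $E|_S$ but does not enter the definition of the sub-frameworks. Wang and Shen prove that the sets $E$ obtained in this way are exactly the extensions of $\F$.

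\section{Decompositions}\label{sec:dec}

\subsection{Basic Notions}

An extension determines the sub-frameworks that the schema visits while producing it. We record them at three levels of detail.

\begin{defn}
Put $\Sub(\F,E)=\{\F\}$ if $\F$ has one SCC, and otherwise
\[
\Sub(\F,E)=\{\F\}\cup\bigcup_{S\text{ an SCC of }\F}\Sub\big(\F{\downarrow}_{R_\F(S,E)},\,E|_S\big).
\]
\begin{itemize}
\item The \emph{decomposition} of $E$ is the set of attack graphs of the members of $\Sub(\F,E)$.
\item The \emph{hierarchy} of $E$ is the set of their argument sets.
\item The \emph{final partition} of $E$ is the set of argument sets of the members with one SCC, that is, of those passed to the base function.
\end{itemize}
We write $\dec_\Sem(n)$ for the largest number of distinct decompositions of the $\Sem$-extensions of one FAF with $n$ arguments.
\end{defn}

Each of the three objects determines the next, and none records a degree or a weight. Grounded semantics has one extension and hence one decomposition, so we do not consider it further.

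\subsection{Order Types}

Fix an FAF with $n$ arguments. Let $\Gamma$ consist of $0,\frac12,1$ and the numbers $v$ and $1-v$ for every degree or weight $v$. Then $|\Gamma|\le 2n^2+2n+3$. A \emph{term over} $D\subseteq\Args$ is an element of $\Gamma$, or an expression $x_A$ or $1-x_A$ with $A\in D$. Terms are closed under $\tau\mapsto1-\tau$. The \emph{order type of $E$ over $D$} records which comparisons $\tau<\tau'$ between these terms hold when $x_A=E(A)$.

\begin{lem}\label{lem:type}
There are at most $(19n^2)^{|D|}$ order types over $D$. Two fuzzy sets $E,E'\subseteq\A$ with the same order type over $\Args$ have the same decomposition.
\end{lem}

\begin{proof}
Add the elements of $D$ one at a time. The earlier terms take at most $|\Gamma|+2n$ values, in a known order. A new variable $x_A$ equals one of these values or lies in a gap, which gives at most $2(|\Gamma|+2n)+1\le19n^2$ positions. Its position determines that of $1-x_A$, because the earlier terms are closed under complement. It also settles the comparison of $x_A$ with $1-x_A$, because $\frac12\in\Gamma$.

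For the second claim we show, by induction along the recursion, that corresponding sub-frameworks for $E$ and $E'$ have the same attack graph and have degrees given by the same terms. If this holds for a pair of frameworks, they have the same SCCs. Each degree in Definition~\ref{def:restr} is obtained from terms by minimum, maximum and complement, so the order type selects a term with that value. Condition (\ref{eq:live}) says that $1-c(A)<c(B)$ and $1-c(A)<\R(B,A)$, so the order type decides it as well.
\end{proof}

\section{The Number of Decompositions}\label{sec:count}

\subsection{Upper Bounds}

Lemma~\ref{lem:type} gives the upper bound for admissible and complete semantics. To halve the exponent for preferred semantics, we show that all but $n/2$ coordinates of a preferred extension can be eliminated after $2^{O(n)}$ case distinctions.

Add a formal attacker $\top$ with $E(\top)=1$ and $\R(\top,A)=1-\A(A)$. Fix a linear order on $\Args^+=\Args\cup\{\top\}$, and order the pairs in $[0,1]\times\Args^+$ lexicographically. For $A\in\Args$, let
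\begin{equation}\label{eq:key}
\kappa_E(A)=\max_{B\in\Args^+}\big(\min\{E(B),\R(B,A)\},\,B\big).
\end{equation}
The first entry of $\kappa_E(A)$ is $1-N(E)(A)$. We call the second entry the \emph{witness} $w_E(A)$.

\begin{lem}\label{lem:witness}
As $E$ ranges over all fuzzy sets, at most $4^n$ maps $w_E$ occur.
\end{lem}

\begin{proof}
The vector $\big(|w_E^{-1}(B)|\big)_{B\in\Args^+}$ takes at most $\binom{2n}{n}\le4^n$ values. We show that it determines $w_E$.

Suppose that $E$ and $E'$ give the same vector and that $\Delta=\{A\mid w_E(A)\ne w_{E'}(A)\}$ is nonempty. The two maps agree outside $\Delta$, so $w_E(\Delta)=w_{E'}(\Delta)$. Let $m$ be the least of all pairs $\kappa_E(A)$ and $\kappa_{E'}(A)$ with $A\in\Delta$. By symmetry, assume that $m=\kappa_E(A)$. Put $B=w_{E'}(A)$, and take $A'\in\Delta$ with $w_E(A')=B$. Then
\[
(E(B),B)\ge\kappa_E(A')\ge m
\qquad\text{and}\qquad
(\R(B,A),B)\ge\kappa_{E'}(A)\ge m.
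\]
Hence $(\min\{E(B),\R(B,A)\},B)\ge\kappa_E(A)$. By (\ref{eq:key}) equality holds, so $B=w_E(A)$. This contradicts $A\in\Delta$.
\end{proof}

\begin{prop}\label{prop:upper}
$\dec_{\CO}(n)\le\dec_{\AD}(n)\le(19n^2)^n$ and $\dec_{\PR}(n)\le 8^n(19n^2)^{n/2}$.
\end{prop}

\begin{proof}
The first claim follows from Lemma~\ref{lem:type}. For the second, group the preferred extensions by the map $w=w_E$ and the set $J=\{A\mid E(w(A))<\R(w(A),A)\}$. There are at most $8^n$ groups by Lemma~\ref{lem:witness}. Note that $w(A)\neq\top$ for $A\in J$. By Proposition~\ref{prop:fix}, every $E$ in a group satisfies
\[
E(A)=1-E(w(A))\quad(A\in J),\qquad E(A)=1-\R(w(A),A)\quad(A\notin J).
\]

Consider the undirected graph on $\Args$ with edges $\{A,w(A)\}$ for $A\in J$. If $\{A\}$ is a connected component, then $A\notin J$ or $w(A)=A$. In both cases $E(A)$ is an element of $\Gamma$ that depends only on the group. From each larger component choose one representative, and let $D$ be the set of representatives. Then $|D|\le n/2$.

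Along an edge the value changes from $v$ to $1-v$. So each coordinate of $E$ equals a term over $D$, and this term is the same throughout the group. Within a group, the order type over $D$ therefore determines the order type over $\Args$. Lemma~\ref{lem:type} completes the proof.
\end{proof}

\subsection{The Construction}

To match these bounds, almost every free coordinate of an extension must be located by the decomposition among nearly $n^2$ thresholds, using only $o(n)$ auxiliary arguments. We use $K$ \emph{hubs}, whose degrees are lowered $K$ times by a sequence of \emph{clocks}. One clock leaves the SCC at each level of the recursion. The hubs thus pass through $K^2$ thresholds, and the attacks that survive at each level show how a stored value compares with them. The arguments that store the values of one stage supply the free values of the next.

Let $T,k,K\ge1$ and $\eps=1/(2TK^2+4)$. For $1\le t\le T$ and $1\le s,i\le K$, put
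\[
z_{t,s,i}=(tK^2-sK+i+1)\,\eps,\qquad\text{and put}\qquad z_{t,K+1,i}=\eps.
\]
The numbers $z_{t,s,i}$ with $s\le K$ are the \emph{thresholds of stage $t$}. They are $K^2$ distinct points of $(\eps,\frac12)$, strictly decreasing in $s$ and increasing in $i$. All of them lie below the thresholds of stage $t+1$.

\begin{defn}
For $p\in\{1,2\}$, the FAF $\F^{(p)}$ has the following arguments.
\begin{itemize}
\item For $0\le t\le T$ and $1\le j\le k$, an argument $P_{t,j}$ of degree $1-\eps$. If $p=2$, there is also an argument $Q_{t,j}$ of degree $\frac12$. If $p=1$, then $Q_{t,j}$ is another name for $P_{t,j}$.
\item For $1\le t\le T$, hubs $Z_{t,1},\dots,Z_{t,K}$ of degree $\frac12$.
\item For $1\le t\le T$, clocks $C_{t,1},\dots,C_{t,K+1}$. The first has degree $1-\eps$ and the others have degree $1$.
\end{itemize}
Its attacks are the following.
\begin{center}
\begin{tabular}{lll}
attack & weight & range\\ \hline
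$P_{t,j}\leftrightarrow Q_{t,j}$ (a self-attack if $p=1$) & $1$ & $t\ge0$\\
$Q_{t-1,j}\to P_{t,j}$ & $1/2$ & $t\ge1$\\
$Z_{t,i}\leftrightarrow P_{t,j}$ & $1$ & $t\ge1$\\
$C_{t,s}\to Z_{t,i}$ & $1-z_{t,s,i}$ & $t\ge1,\ s\ge1$\\
$Z_{t,i}\to C_{t,s}$ and $C_{t,s-1}\to C_{t,s}$ & $\eps$ & $t\ge1,\ s\ge2$
\end{tabular}
\end{center}
\end{defn}

The framework has $p(T+1)k+T(2K+1)$ arguments. Since $\eps\le z_{t,s,i}<\frac12$, none of its attacks is always tolerable.

Call $X\subseteq\A$ \emph{calibrated} if it equals $1-\eps$ on all clocks and $\eps$ on all hubs. Let
\[
\Omega=\{(y_{t,j})\mid \eps\le y_{0,j}\le y_{1,j}\le\dots\le y_{T,j}\le\tfrac12\text{ for all }j\}.
\]
For $y\in\Omega$, let $E_y$ be the calibrated set with $E_y(Q_{t,j})=y_{t,j}$ and, if $p=2$, with $E_y(P_{t,j})=1-y_{t,j}$. The following lemma identifies the extensions.

\begin{lem}\label{lem:ext}
\begin{enumerate}[(i)]
\item $\Ext_{\PR}(\F^{(2)})=\{E_y\mid y\in\Omega\}$.
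\item $\Ext_{\CO}(\F^{(1)})=\{E_y\mid y\in\Omega\}$.
\item $\Ext_{\AD}(\F^{(1)})=\{E\mid E\subseteq E^*\}$, where $E^*$ is $E_y$ with all $y_{t,j}=\frac12$.
\end{enumerate}
\end{lem}

\begin{proof}
Suppose that $X\subseteq\A$ is at least $1-\eps$ on all clocks. We claim that $N(X)$ is calibrated. A first clock is unattacked and has degree $1-\eps$. The strongest attack on a later clock has strength exactly $\eps$. The attack of $C_{t,K+1}$ on a hub has strength $1-\eps$, and no attack on a hub is stronger. This proves the claim.

Every set of the form $N(E)$ satisfies the hypothesis of the claim, because all attacks on clocks have weight $\eps$. Hence $N^2(E)$ is calibrated for every $E$. In particular, all complete extensions are calibrated.

Every conflict-free $E$ has $E(Q_{t,j})\le\frac12$, by the degree of $Q_{t,j}$ if $p=2$ and by its self-attack if $p=1$. For (i) and (ii) it is therefore enough to consider calibrated sets $E$ with $y_{t,j}:=E(Q_{t,j})\le\frac12$. For these, $N(E)$ and $N^2(E)$ agree with $E$ on clocks and hubs, and
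\[
N(E)(P_{t,j})=1-m_{t,j},\qquad m_{t,j}=\max\{\eps,\,y_{t,j},\,y_{t-1,j}\}\le\tfrac12,
\]
where $y_{-1,j}=0$. Note that $y\in\Omega$ iff $y_{t,j}=m_{t,j}$ for all $t,j$.

(i) Here $N(E)(Q_{t,j})=\min\{\frac12,1-E(P_{t,j})\}$. So $E=N(E)$ iff $E(P_{t,j})=1-m_{t,j}$ and $y_{t,j}=m_{t,j}$ for all $t,j$. Apply Proposition~\ref{prop:fix}.

(ii) The set $E$ is conflict-free, since $y_{t,j}\le\frac12\le1-m_{t,j}$. In $N(E)$ the self-attack of $P_{t,j}$ has strength $1-m_{t,j}\ge\frac12$, and the other attacks on $P_{t,j}$ have strength at most $\frac12$. Hence $N^2(E)(P_{t,j})=m_{t,j}$, and $E$ is complete iff $y\in\Omega$.

(iii) An admissible $E$ is contained in the calibrated set $N^2(E)$ and has $E(P_{t,j})\le\frac12$, so $E\subseteq E^*$. Conversely, let $E\subseteq E^*$. Since $N(E^*)=E^*$, we have $E\subseteq E^*\subseteq N(E)$. On clocks and hubs, $N^2(E)$ equals $E^*$. In $N(E)$ the self-attack of $P_{t,j}$ has strength at most $1-E(P_{t,j})$, and the other attacks on it have strength at most $\frac12$. So $N^2(E)(P_{t,j})\ge\min\{E(P_{t,j}),\frac12\}=E(P_{t,j})$, and $E$ is admissible.
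\end{proof}

Next we follow the recursion inside one stage.

\begin{lem}\label{lem:run}
Let $p\in\{1,2\}$, $y\in\Omega$ and $1\le t\le T$, and suppose that $y_{t-1,j}<\frac12$ for all $j$. The members of $\Sub(\F^{(p)},E_y)$ that contain both $Z_{t,1}$ and a clock are $\F^{(p)}$ itself and frameworks $\F_{t,1},\dots,\F_{t,K}$ with the following properties.
\begin{enumerate}[(a)]
\item The arguments of $\F_{t,s}$ are the hubs of stage $t$, the clocks $C_{t,s+1},\dots,C_{t,K+1}$, and those $P_{t,j},Q_{t,j}$ for which $s=1$ or $y_{t-1,j}<z_{t,s-1,K}$.
\item The degrees are $z_{t,s,i}$ for $Z_{t,i}$, $1-\eps$ for $C_{t,s+1}$, $1$ for the later clocks, $1-y_{t-1,j}$ for $P_{t,j}$ and, if $p=2$, $\frac12$ for $Q_{t,j}$.
\item The attacks are those of $\F^{(p)}$ between these arguments, with two exceptions: $C_{t,s+1}$ is unattacked, and the attacks $Z_{t,i}\leftrightarrow P_{t,j}$ are present iff $y_{t-1,j}<z_{t,s,i}$.
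\end{enumerate}
\end{lem}

\begin{proof}
We drop the index $t$ and write $y_j$ for $y_{t-1,j}$.

We first show that (a) and (b) imply (c). Degrees never increase along the recursion, so an attack is present iff it satisfies (\ref{eq:live}) for the current degrees. The left side of (\ref{eq:live}) equals
\begin{itemize}
\item $\eps+(1-\eps)=1$ for an attack on $C_{s+1}$;
\item $\eps+1>1$ for an attack on a later clock;
\item $1-z_{s',i}+z_{s,i}>1$ for $C_{s'}\to Z_i$ with $s'>s$;
\item $z_{s,i}+1-y_j$ for both attacks between $Z_i$ and $P_j$.
\end{itemize}
For $P_j\leftrightarrow Q_j$ it is at least $(1-y_j)+\frac12>1$. This gives (c).

We prove (a) and (b) by induction on $s$. The arguments of stage $t$ other than $C_1$ form an SCC of $\F^{(p)}$. Its outside attackers are $C_1$, with value $1-\eps$, and the $Q_{t-1,j}$, with values $y_j\in[\eps,\frac12)$. Its restriction is therefore the framework described by (a) and (b) for $s=1$.

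Let $s<K$. By (c), each of $C_{s+2},\dots,C_{K+1}$ attacks and is attacked by every hub in $\F_{t,s}$. So the SCC of $Z_1$ consists of the hubs, these clocks, and the $P_j,Q_j$ with $y_j<\max_i z_{s,i}=z_{s,K}$. Its only outside attacker is $C_{s+1}$, with value $1-\eps$. This lowers the degree of $Z_i$ to $z_{s+1,i}$ and that of $C_{s+2}$ to $1-\eps$, and changes no other degree. So the restriction is $\F_{t,s+1}$.

Finally, $C_{K+1}$ is an SCC by itself in $\F_{t,K}$. Hence no later sub-framework contains both $Z_1$ and a clock.
\end{proof}

\begin{prop}\label{prop:lower}
For $p\in\{1,2\}$, the sets $E_y$ with $y\in\Omega$ have at least $K^{2kT}$ decompositions and at least $K^{kT}$ hierarchies in $\F^{(p)}$.
\end{prop}

\begin{proof}
For $1\le t\le T$ and $1\le j\le k$, let $y_{t-1,j}$ be any threshold of stage $t$, and put $y_{T,j}=\frac12$. All $K^{2kT}$ choices lie in $\Omega$ and satisfy the hypothesis of Lemma~\ref{lem:run}.

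The framework $\F_{t,s}$ can be recognized from its argument set: it is the only member that contains $Z_{t,1}$ and $C_{t,s+1}$ but not $C_{t,s}$. By (a) and (c), it contains the attack $Z_{t,i}\to P_{t,j}$ iff $y_{t-1,j}<z_{t,s,i}$. The decomposition thus shows which thresholds of stage $t$ exceed $y_{t-1,j}$, and this determines $y_{t-1,j}$.

For hierarchies, use only the thresholds $z_{t,r,K}$ with $1\le r\le K$. If $y_{t-1,j}=z_{t,r,K}$, then by (a) the argument $P_{t,j}$ belongs to $\F_{t,s}$ iff $s\le r$. So the hierarchy determines $r$ for every $t$ and $j$.
\end{proof}

\subsection{Matching the Bounds}

Combining the two subsections gives our first main result.

\begin{thm}\label{thm:main}
For FAFs with $n$ arguments, with self-attacks allowed, the following hold as $n\to\infty$.
\begin{enumerate}[(i)]
\item For $\Sem\in\{\AD,\CO\}$,
\[
n^{2n}\,2^{-O(n\log\log n)}\le\dec_\Sem(n)\le n^{2n}\,2^{O(n)}.
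\]
\item For preferred semantics,
\[
n^{n}\,2^{-O(n\log\log n)}\le\dec_{\PR}(n)\le n^{n}\,2^{O(n)}.
\]
\item The maximum number of hierarchies is $n^{(1+o(1))n}$ for $\AD$ and $\CO$, and at least $n^{(1/2-o(1))n}$ for $\PR$.
\end{enumerate}
Each lower bound holds on an FAF whose extensions under the semantics in question form one convex polytope, defined by $O(n)$ linear constraints.
\end{thm}

\begin{proof}
The upper bounds in (i) and (ii) are Proposition~\ref{prop:upper}. A hierarchy consists of fewer than $2n$ sets, any two of which are nested or disjoint. It is therefore specified by an ordering of the arguments and a word of length at most $5n$ made of brackets and placeholders. So there are at most $n!\,2^{O(n)}$ hierarchies.

For the lower bounds, take $p=1$ for $\AD$ and $\CO$, and $p=2$ for $\PR$. Let
\[
T=\lceil\log n\rceil,\qquad K=\Big\lfloor\frac{n}{\log^2n}\Big\rfloor,\qquad k=\Big\lfloor\frac{n-T(2K+1)}{p(T+1)}\Big\rfloor.
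\]
Add isolated arguments of degree $1$ to $\F^{(p)}$ until there are $n$ arguments. By Lemma~\ref{lem:ext}, the extensions form a polytope as stated, since each isolated argument contributes a factor $[0,1]$ or $\{1\}$. This polytope contains every $E_y$, extended by the value $1$. We have
\[
kT=\frac np\Big(1-O\Big(\frac1{\log n}\Big)\Big)
\qquad\text{and}\qquad
\log K=\log n-O(\log\log n).
\]
Hence $K^{kT}\ge n^{n/p}\,2^{-O(n\log\log n)}$, and Proposition~\ref{prop:lower} gives all the lower bounds.
\end{proof}

\section{Stronger Deletion Rules}\label{sec:prune}

Definition~\ref{def:restr} deletes an attack by a simple local test. A better test might recognize more attacks as irrelevant and so merge many decompositions. In this section we show that superexponential growth persists under every such test, even when only final partitions are counted.

\subsection{Pruning Rules}

\begin{defn}
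A \emph{pruning rule} for $\Sem$ assigns to every FAF $\G$ an FAF $\rho(\G)$ that is obtained by deleting a possibly empty set of attacks and satisfies $\Ext_\Sem(\rho(\G))=\Ext_\Sem(\G)$. The \emph{$\rho$-schema} applies $\rho$ to the input and to every restricted sub-framework before computing its SCCs. Its final partitions are defined as before.
\end{defn}

We do not require $\rho$ to be computable. The identity rule gives the schema of \cite{ws}.

Call an FAF \emph{irreducible} if deleting any nonempty set of attacks changes its set of preferred extensions. By Proposition~\ref{prop:fix}, this set is determined by the admissible extensions and also by the complete extensions. So every pruning rule for $\AD$, $\CO$ or $\PR$ leaves an irreducible FAF unchanged.

\begin{defn}
For $k\ge2$, the FAF $\B_k$ has the arguments $U_j,U'_j,V_j,V'_j,H_j,L_j,M_j$ for $1\le j\le k$. Its \emph{basic} attacks are
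\[
U_j\leftrightarrow U'_j,\qquad V_j\leftrightarrow V'_j,\qquad L_j\leftrightarrow M_j,\qquad M_j\to H_j,\qquad U_j\to H_j.
\]
Its other attacks are $V_j\to L_j$ for all $j$, and $H_j\to L_i$ for all $i\ne j$. All degrees and weights are $1$.
\end{defn}

We also name the sub-frameworks that will arise. Given a map $b:\{1,\dots,k\}\to\{1,\dots,k\}$, put
\[
h_j=\frac{b(j)+1}{2k+2},\qquad l_j=1-\frac{b(j)}{2k+2}.
\]
Then $0<h_j\le\frac12<l_j$, and
\begin{equation}\label{eq:hl}
h_j+l_i>1\iff b(j)\ge b(i).
\end{equation}
For nonempty $I\subseteq\{1,\dots,k\}$, let $\G_I$ be the FAF over $S_I=\{H_j,L_j,M_j\mid j\in I\}$ in which $H_j,L_j,M_j$ have degrees $h_j,l_j,1$. It has the basic attacks within $S_I$, and the attacks $H_j\to L_i$ for distinct $i,j\in I$ with $b(j)\ge b(i)$. All weights are $1$.

\begin{lem}\label{lem:irr}
The framework $\B_k$ and all frameworks $\G_I$ are irreducible.
\end{lem}

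\begin{proof}
Let $\G$ be one of them. Let $\G'$ be obtained from $\G$ by deleting attacks, and suppose that it has the same preferred extensions. Call $X$ \emph{balanced} if it is preferred in the framework that has only the basic attacks of $\G$. Proposition~\ref{prop:fix} gives two tests.
\begin{enumerate}[(1)]
\item Suppose that $X$ is preferred in $\G$, that $X(A)$ is below the degree of $A$, and that $B$ is the only attacker of $A$ with $X(B)>0$. Then $\G'$ keeps $B\to A$. Otherwise $N(X)(A)$ would equal the degree of $A$ in $\G'$.
\item Suppose that $\G'$ keeps all basic attacks, that $X$ is balanced, and that exactly one attack of $\G$ is not tolerable in $X$. Then $\G'$ keeps this attack. Indeed, adding tolerable attacks preserves a fixed point, so otherwise $X$ would be preferred in $\G'$ but not conflict-free in $\G$.
\end{enumerate}

Case 1: $\G=\G_I$. Any numbers $\lambda_j\in[0,l_j]$ define a balanced set by
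\[
X(L_j)=\lambda_j,\qquad X(M_j)=1-\lambda_j,\qquad X(H_j)=\min\{h_j,\lambda_j\}.
\]
If all $\lambda_j=0$, or all $\lambda_j=\frac12$, then every attack is tolerable and $X$ is preferred in $\G$. By (1), the first choice shows that $M_j\to L_j$ and $M_j\to H_j$ are kept, and the second shows that $L_j\to M_j$ is kept.

For an attack $H_j\to L_i$ of $\G$, take $\lambda_i=l_i$, $\lambda_j=\frac12$ and all other $\lambda_m=0$. This attack is not tolerable by (\ref{eq:hl}). The only other non-basic attack that can have two positive ends is $H_i\to L_j$, and it is tolerable since $h_i\le\frac12$. So (2) applies.

Case 2: $\G=\B_k$. The following three sets are fixed points of $N$, and (1) shows that the attacks listed with them are kept:
\begin{itemize}
\item the constant $\frac12$, for $U_j\leftrightarrow U'_j$, $V_j\leftrightarrow V'_j$ and $L_j\to M_j$;
\item the indicator of all $M_j,U'_j,V'_j$, for $M_j\to L_j$ and $M_j\to H_j$;
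\item the indicator of all $L_j,U_j,V'_j$, for $U_j\to H_j$.
\end{itemize}
For $V_j\to L_j$, exchange the values of $V_j$ and $V'_j$ in the third set and apply (2). For $H_j\to L_i$, take $\lambda_i=1$, $\lambda_j=\frac12$ and all other $\lambda_m=0$. Apply (2) to the balanced set with
\begin{gather*}
X(U_m)=X(U'_m)=\tfrac12,\qquad X(V_m)=0,\qquad X(V'_m)=1,\\
X(L_m)=\lambda_m,\qquad X(M_m)=1-\lambda_m,\qquad X(H_m)=\min\{\tfrac12,\lambda_m\}.
\end{gather*}

In both cases $\G'=\G$.
\end{proof}

\subsection{Final Partitions}

\begin{thm}\label{thm:prune}
For every $n\ge14$ there is an FAF with $n$ arguments, no self-attacks, and all degrees and weights equal to $1$, with the following property. For every $\Sem\in\{\AD,\CO,\PR\}$ and every pruning rule $\rho$ for $\Sem$, its $\Sem$-extensions have at least $\lfloor n/14\rfloor!$ final partitions in the $\rho$-schema. Consequently, the maximum number of final partitions in every $\rho$-schema is $2^{\Theta(n\log n)}$.
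\end{thm}

\begin{proof}
Let $k=2\lfloor n/14\rfloor$. Pad $\B_k$ with isolated arguments of degree $1$, which does not affect irreducibility. Let $\pi$ be a partition of $I_0=\{1,\dots,k\}$ into pairs. There are at least $(k/2)!$ such partitions. Number the pairs, and let $b(j)$ be the number of the pair containing $j$. Define
\begin{gather*}
E(U_j)=1-h_j,\qquad E(U'_j)=h_j,\qquad E(V_j)=1-l_j,\qquad E(V'_j)=l_j,\\
E(M_j)=1,\qquad E(H_j)=E(L_j)=0,
\end{gather*}
and give the isolated arguments the value $1$. Then $E=N(E)$, so $E$ is an extension under all three semantics.

By Lemma~\ref{lem:irr}, $\rho$ leaves the input unchanged. The set $S_{I_0}$ is one of its SCCs. The outside attackers $U_j$ and $V_j$ lower the degrees of $H_j$ and $L_j$ to $h_j$ and $l_j$. The basic attacks within $S_{I_0}$ satisfy (\ref{eq:live}), because $M_j$ has degree $1$ and the other degrees are positive. By (\ref{eq:hl}), the restricted sub-framework is $\G_{I_0}$, and $\rho$ leaves it unchanged.

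Attacks between different pairs in $\G_{I_0}$ go only from higher to lower values of $b$. Its SCCs are therefore the sets $S_I$ with $I\in\pi$. All outside attackers of $S_I$ are arguments $H_j$, which have value $0$ in $E$. So the next restricted sub-framework is $\G_I$. It is irreducible and strongly connected, and is passed to the base function.

The final partition thus contains $S_I$ for every $I\in\pi$, so it determines $\pi$. For the last claim, note that an $n$-element set has at most $n^n$ partitions.
\end{proof}

The proof uses only two levels of recursion. It also shows that the single SCC $S_{I_0}$ receives $\lfloor n/14\rfloor!$ different attack graphs, since the graph of $\G_{I_0}$ determines $\pi$. So an implementation that stores each attack graph once, and shares it between branches, still meets $2^{\Omega(n\log n)}$ of them.

\section{Illustrating Examples}\label{sec:ex}

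\begin{exmp}
Consider $\F^{(2)}$ with $T=k=1$ and $K=2$, omitting constant indices. Its nine arguments are $P_0,Q_0,P_1,Q_1,Z_1,Z_2,C_1,C_2,C_3$, and $\eps=\frac1{12}$. The preferred extensions form the triangle $\frac1{12}\le y_0\le y_1\le\frac12$.

The clock $C_1$ lowers the hubs $Z_1,Z_2$ to $\frac4{12},\frac5{12}$. It also lowers $C_2$ to $\frac{11}{12}$, which makes the attacks on $C_2$ always tolerable. So $C_2$ leaves the SCC and lowers the hubs to $\frac2{12},\frac3{12}$. Meanwhile $P_1$ has degree $1-y_0$. The four thresholds give four decompositions:
\begin{center}
\begin{tabular}{c|c|c}
$y_0$ & hubs attacking $P_1$ in $\F_{1,1}$ & hubs attacking $P_1$ in $\F_{1,2}$\\ \hline
$2/12$ & $Z_1,Z_2$ & $Z_2$\\
$3/12$ & $Z_1,Z_2$ & none\\
$4/12$ & $Z_2$ & none\\
$5/12$ & none & ($P_1$ has left)
\end{tabular}
\end{center}
For larger $k$, the same hubs and clocks distinguish $4^k$ cases.
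\end{exmp}

\begin{exmp}
Consider $\B_4$ with $\pi=\{\{1,2\},\{3,4\}\}$ and $b=(1,1,2,2)$. The choices in the initial SCCs give $H_1,\dots,H_4$ the degrees $0.2,0.2,0.3,0.3$, and $L_1,\dots,L_4$ the degrees $0.9,0.9,0.8,0.8$. The attacks from $H_1,H_2$ to $L_3,L_4$ are deleted, since $0.2+0.8\le1$. All other attacks remain, and the large SCC splits into $S_{\{1,2\}}$ and $S_{\{3,4\}}$. With $b=(1,2,1,2)$, it splits into $S_{\{1,3\}}$ and $S_{\{2,4\}}$ instead.
\end{exmp}

\section{Discussion and Conclusion}\label{sec:disc}

Three lines of earlier work are related to ours.

The first concerns the schema itself. Baroni et al.\ introduced SCC-recursiveness in \cite{bgg}, and Cerutti et al.\ built an algorithm for preferred semantics on it in \cite{cerutti}. The closest work is that of Wang and Shen \cite{ws}, from which we take the fuzzy schema and the observation that the decomposition depends on the choices made. They prove the schema correct and illustrate its savings by examples, without bounding its branching.

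The second is the counting of classical extensions. Baumann and Strass determined the maximum number of stable extensions in \cite{bs}. Dunne et al.\ treated preferred extensions in \cite{dunne}, and Ulbricht treated complete extensions in \cite{ulbricht}. These results bound the number of classical decompositions. They have no direct fuzzy analogue, because an FAF can have infinitely many extensions.

The third supplies our tools. Proposition~\ref{prop:fix} is due to Wu et al.\ \cite{wu}, and the use of Brouwer's theorem in numerical argumentation is familiar from Gabbay's equational approach \cite{gabbay}. Counting order types is a standard device. Lemma~\ref{lem:witness} is a max--min analogue of the fact that a full-dimensional region of a tropical hyperplane arrangement is determined by its coarse type; see \cite{djs}.

We have shown that passing from AF to FAF raises the maximum number of SCC-recursive decompositions from at most $2^n$ to $n^{(2+o(1))n}$ for admissible and complete semantics, and to $n^{(1+o(1))n}$ for preferred semantics. No extension-preserving rule for deleting further attacks restores a singly exponential bound. These results limit procedures that describe all extensions by branching over the decompositions. They do not affect the correctness theorems of \cite{ws}, and they are not lower bounds for arbitrary algorithms.

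Several questions remain. For hierarchies under preferred semantics, we know only that the maximum lies between $n^{(1/2-o(1))n}$ and $n^{(1+o(1))n}$. We have not determined the constant in the exponent for final partitions. It would also be useful to find classes of FAF, beyond those with SCCs of bounded size, on which the number of decompositions is singly exponential.

\begin{thebibliography}{10}

\bibitem{bgg}
P.~Baroni, M.~Giacomin, and G.~Guida.
SCC-recursiveness: a general schema for argumentation semantics.
\emph{Artificial Intelligence}, 168:162--210, 2005.

\bibitem{bs}
R.~Baumann and H.~Strass.
On the maximal and average numbers of stable extensions.
In \emph{Theory and Applications of Formal Argumentation (TAFA 2013)}. Springer, 2014.

\bibitem{cerutti}
F.~Cerutti, M.~Giacomin, M.~Vallati, and M.~Zanella.
An SCC recursive meta-algorithm for computing preferred labellings in abstract argumentation.
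In \emph{Proceedings of KR}, 2014.

\bibitem{djs}
A.~Dochtermann, M.~Joswig, and R.~Sanyal.
Tropical types and associated cellular resolutions.
\emph{Journal of Algebra}, 356:304--324, 2012.

\bibitem{dung}
P.~M. Dung.
On the acceptability of arguments and its fundamental role in nonmonotonic reasoning, logic programming and $n$-person games.
\emph{Artificial Intelligence}, 77:321--357, 1995.

\bibitem{dunne}
P.~E. Dunne, W.~Dvo\v{r}\'ak, T.~Linsbichler, and S.~Woltran.
Characteristics of multiple viewpoints in abstract argumentation.
\emph{Artificial Intelligence}, 228:153--178, 2015.

\bibitem{gabbay}
D.~M. Gabbay.
Equational approach to argumentation networks.
\emph{Argument \& Computation}, 3:87--142, 2012.

\bibitem{ulbricht}
M.~Ulbricht.
On the maximal number of complete extensions in abstract argumentation frameworks.
In \emph{Proceedings of KR}, 2021.

\bibitem{ws}
Z.~Wang and Y.~Shen.
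On SCC-recursiveness in quantitative argumentation.
arXiv:2006.08880. An earlier version, by Z.~Wang and J.~Wu, is titled \emph{The SCC-recursiveness principle in fuzzy argumentation frameworks} (2020).

\bibitem{wu}
J.~Wu, H.~Li, N.~Oren, and T.~J. Norman.
G\"odel fuzzy argumentation frameworks.
In \emph{Computational Models of Argument (COMMA 2016)}. IOS Press, 2016.

\end{thebibliography}

\end{document}
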